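# Nonnegative Diagonal Preconditioners Cannot Replace Momentum in Deterministic Smooth Convex Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Preconditioners that change at every subiteration have been proposed for positron emission tomography (PET) as a generalization of momentum. We ask whether they can deliver the convergence rate of momentum. We consider deterministic methods $x_{t+1}=x_t-D_t\nabla\Phi(x_t)$, where $D_t$ is any nonnegative diagonal matrix chosen from all function values and gradients seen so far. The objective is convex, has an $L$-Lipschitz gradient, and has a minimizer within distance $R$ of the start. We prove that, for large $N$ and in sufficiently high dimension, the worst-case error after $N$ evaluations is at least $LR^2e^{c_0\sqrt{\ln N}}/N^2$, with a small absolute constant $c_0>0$. Hence no such method attains Nesterov's rate, even up to a power of $\ln N$. The bound extends to preconditioners with nonnegative diagonal and a prescribed sparsity pattern of bounded degree, and to ordered subsets, with $N$ counting subiterations. Dense positive semidefinite preconditioners do attain Nesterov's rate. The hard objectives are general convex functions, not PET likelihoods.

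## I. Introduction

PET images must be reconstructed in few passes through the data. Ordered subsets [1] and diagonal scaling, as in the block sequential regularized expectation maximization (BSREM) algorithm [2], are the usual means to this end. Guo *et al.* [3] allowed the diagonal scaling to depend on the subiteration and on the image. They observed that a scalar over-relaxation, used in PET as a form of momentum, is a special case of these subiteration-dependent preconditioners (SDPs). They proved convergence, reported speedups of 35–50%, and left the design of better SDPs open.

This raises the question of how good the best such preconditioner can be. On smooth convex functions, Nesterov's momentum method has error $O(N^{-2})$ after $N$ gradient evaluations [4]. This order is optimal among first-order methods [5]. Can pixelwise step-sizes achieve it without momentum?

Much is known for scalar step-sizes. Young [6] accelerated gradient descent on quadratics by step-sizes alone. Altschuler and Parrilo [7] obtained the "silver" rate $N^{-\log_2(1+\sqrt2)}$ on smooth convex functions. Ma and Chen [8] proved that predetermined nonnegative step-sizes cannot reach $N^{-2}$. After improvements in [9] and [10], Jeong and Hong [11] showed that the silver rate is sharp for predetermined schedules. Adaptive step-sizes can beat it [12], and [13] gives lower bounds for deterministic scalar rules that must be accurate at every iterate.

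These lower bounds do not cover adaptive diagonal scaling. A scalar rule chooses a point on a ray. A diagonal rule chooses a point in an entire orthant, so it can store a momentum vector and follow it wherever the signs permit. The class contains diagonal AdaGrad [14], sign descent, and the masked momentum updates of [15]. To our knowledge, the classical $\Omega(N^{-2})$ was the only lower bound available for the whole class.

In the present study, we prove the lower bound $e^{c_0\sqrt{\ln N}}N^{-2}$ for all deterministic rules with nonnegative diagonal entries, in sufficiently high dimension. The entries may be zero, unbounded, or discontinuous functions of the history, and the output may be any point. The result separates orders of convergence. It does not show that the optimal exponent is smaller than 2.

We use the resisting oracle of [5] and a smoothed maximum of affine functions, as in [16]. Moreau envelopes, and the idea that a long step can activate a new obstacle, appear in [8]–[10]. The new ingredient is a construction that hides coordinates the method has already seen. It penalizes many short moves as well as a few long ones, and it can be nested.

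Section II defines the methods and the adversary. Section III establishes the lower bound. Section IV compares classes of preconditioners, and Section V concludes. Two appendices contain the technical proofs.

## II. Methodology

### A. Diagonal Methods

A *diagonal method with budget $N$* starts at $x_1\in\mathbb R^n$. At query $t$ it receives $\Phi(x_t)$ and $\nabla\Phi(x_t)$, and it sets
$$
x_{t+1}=x_t-D_t\nabla\Phi(x_t),\qquad D_t\ \text{diagonal and nonnegative}. \tag{1}
$$
The matrix $D_t$ is any deterministic function of the information received. After $N$ queries the method returns a point $\hat x$, which is also any deterministic function of that information. The method may know $N$, $L$ and $R$.

Projection onto a box containing $x_t$ preserves the form (1). Every evaluation takes place at an iterate, so discarded trial points are not part of the model.

### B. The Adversary

The adversary maintains a maximum $F$ of finitely many affine functions, called *pieces*. For a fixed $\rho>0$, it answers a query $x$ using the Moreau envelope
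$$
\Phi(x)=\min_p\Big\{F(p)+\frac{\|x-p\|^2}{2\rho}\Big\}. \tag{2}
$$
This function is convex. If $p$ attains the minimum, then $\nabla\Phi(x)=(x-p)/\rho$, and this gradient is $1/\rho$-Lipschitz [17]. We call $\lambda=F(p)$ the *level* of the query. By (2), $p$ is the unique nearest point to $x$ in $\{F\le\lambda\}$.

Each query leaves a *record* $(p_r,\lambda_r)$. We start with
$$
F_0(p)=\max\{0,\|p\|_\infty-3\}
$$
and one additional record $(x^*,0)$, where $x^*=(2,\dots,2)$. An affine function $\pi$ is *admissible* if $\pi(p_r)\le\lambda_r$ for every record. The adversary may add admissible pieces after seeing a query and before answering it. This changes no earlier answer, because $F$ increases while its values at the points $p_r$ stay fixed.

A *cell* is a set $S$ of coordinates. A piece *involves* $S$ if its slope is nonzero somewhere on $S$. Write $p[z]$ for $p$ with its coordinates in $S$ replaced by $z\in\mathbb R^S$. A function $H$ on $\mathbb R^S$ is a *cap* of $S$ if
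$$
F(p[z])\le\max\{F(p),H(z)\}\qquad\text{for all }p,z.
$$
We abbreviate $H(x_S)$ to $H(x)$. Three facts follow from the definition.

- A cap remains a cap when pieces not involving $S$ are added.
- If a piece $\pi$ depending only on $S$ is added, then $\max\{H,\pi\}$ is a cap.
- The maximum of the caps of disjoint cells is a cap of their union.

## III. Lower Bound for Diagonal Methods

We begin with two lemmas, proved in Appendix A.

**Lemma 1.** *Let the query $x$ have level $\lambda$.*

*(a) If a cell has a cap with $H(x)\le\lambda$, then $p=x$ on the cell, so the method cannot move it.*

*(b) Let $S_j$ be disjoint cells with caps $H_j$, and suppose no piece involves two of them. Let $v_j\le F$ be affine functions depending only on $S_j$, with slopes of norm at most $\sigma$. If $v_j(x)>\lambda$ and $H_j(x)-\lambda\le\kappa(v_j(x)-\lambda)$ for all $j$ and some $\kappa\ge1$, then*
$$
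\sum_j\big(v_j(x)-\lambda\big)\le\kappa\rho\sigma^2 .
$$

**Lemma 2.** *At a query $x$, take $m$ disjoint cells with caps $H_j$, no piece involving two of them. Let $v_j\le F$ be affine functions of the respective cells, with slopes of norm at most $\sigma$. Suppose that the numbers $h_j=v_j(x)$ satisfy*
$$
H_j(x)\le h_j,\qquad h_j-h_{j+1}\ge E/m,\qquad h_m\ge b .
$$
*Assume $\rho\sigma^2\ge4E$ and $s:=mE/(\rho\sigma^2)\ge16$. Call cell $j$ untouched until a level below $h_j$ occurs. If no piece involving an untouched cell is added, then the level is at least $b$ for $\lceil\sqrt s/4\rceil$ consecutive queries, starting with $x$.*

We call this configuration a *chain* of size $s$. A single chain gives the classical bound $N^{-2}$. We improve its duration by recursion.

For large $N$, put
$$
Q=\big\lfloor e^{\sqrt{\ln N}/4}\big\rfloor,\qquad k_*=\lfloor\ln Q\rfloor,\qquad \delta=40000^{-2},
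$$
$$
\gamma_k=\tfrac14(1+\delta)^k,\qquad \omega_k(y)=\min\{y,\,2^{-k-1}y\}.
$$
A *stock* of rank $k$, height $h$ and range $E$ at the query $x$ consists of $m$ disjoint cells $S_j$ and affine functions $u_j$. Each $u_j$ depends only on $S_j$, vanishes at $x$, and has slope $a_j$ with $\|a_j\|\le\sigma$. We require:

- **(S1)** No piece involves two of the cells.
- **(S2)** The function $A_j(z)=h-5E+\sum_{i\in S_j}|a_{j,i}|\,|z_i-x_i|$ is a cap of $S_j$.
- **(S3)** Every record satisfies $u_j(p_r)\le\omega_k(\lambda_r-h)$.

The *size* of the stock is $s=mE/(\rho\sigma^2)$.

**Proposition 3.** *Let $N$ exceed an absolute constant, let $0\le k\le k_*$, and let $B\ge1$. The following holds if $\rho$ is large enough in terms of $N$, $k$ and $B$.*

*Consider a stock of rank $k$ with $Q^{11(k+1)}\le s\le17N^2$ and with $|h|,E^{\pm1},\sigma^{\pm1},\|a_j\|_1\le B$. Against any diagonal method with budget $N$, the adversary can keep the level at least $h-E$ for $\lceil\gamma_k\sqrt s\,\rceil$ consecutive queries, starting with the current one, or until the budget ends. It adds only admissible pieces that depend only on the stock's coordinates. The guarantee persists if other admissible pieces, not involving these coordinates, are added meanwhile.*

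The proof is in Appendix B. Its idea is as follows. Most cells are divided among consecutive recursive calls, which loses only a fraction $O(\delta)$ of the duration. A fraction $\delta$ of the cells serve as probes, which the method must move before the level can fall. If it moves them in short steps, the adversary hides them again after each step, and this causes a large delay. If it moves them in long steps, the adversary builds a new stock above the lowest level reached so far. This adds a fraction of order $\sqrt\delta$ to the duration, which exceeds the loss.

**Theorem 4.** *There are absolute constants $c_0>0$ and $N_0$ with the following property. For each $N\ge N_0$ there is $n(N)$ such that, for every $n\ge n(N)$, all $L,R>0$ and every diagonal method on $\mathbb R^n$ with budget $N$, some convex $\Phi$ has an $L$-Lipschitz gradient, has a minimizer within distance $R$ of $x_1$, and satisfies*
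$$
\Phi(\hat x)-\min\Phi\ \ge\ \frac{LR^2}{N^2}\,e^{c_0\sqrt{\ln N}}. \tag{3}
$$

*Proof.* Translation and scaling preserve the class (1). It therefore suffices to take $x_1=0$ and to treat one pair $(L,R)$ fixed in advance.

Let $\gamma=\gamma_{k_*}$ and $s=\lceil N^2/\gamma^2\rceil$. For large $N$ we have $Q^{11(k_*+1)}\le N\le s\le17N^2$. Choose a large integer $\rho$ and let $m=s\rho$. We run the adversary on the first $m$ coordinates and set $n(N)=m+1$.

The single coordinates, with $u_j(p)=-p_j$, form a stock of rank $k_*$ with $h=2$ and $E=\sigma=1$. Indeed, $A_j(z)=|z|-3$ is a cap for $F_0$, and $u_j(x^*)=-2=\omega_{k_*}(-2)$. By Proposition 3, all $N$ levels can be kept at least 1.

Coordinate $m+1$ is zero at every query and at every $p_r$. After seeing $\hat x$, choose $\varsigma\in\{-1,1\}$ with $\varsigma\hat x_{m+1}\le0$, and add the piece $1-\varsigma p_{m+1}/\sqrt\rho$. This changes none of the $N$ answers. The envelope of this piece alone is at least $1/2$ at $\hat x$, so $\Phi(\hat x)\ge1/2$.

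The final $F$ is nonnegative and vanishes at $(2,\dots,2,\varsigma\sqrt\rho,0,\dots,0)$. This point therefore minimizes $\Phi$, with value zero. We may take $L=1/\rho$ and $R^2=4m+\rho$, so that $LR^2=4s+1\le10N^2/\gamma^2$. Hence
$$
\Phi(\hat x)-\min\Phi\ge\frac{\gamma^2}{20}\,\frac{LR^2}{N^2}.
$$
Since $k_*\ge\sqrt{\ln N}/5$ for large $N$, inequality (3) follows with $c_0=\delta/4$. ∎

## IV. Comparison of Preconditioners

### A. Ordered Subsets and Local Preconditioners

Apart from its boundary safeguard, an SDP-BSREM step in [3] has the form $x\mapsto x-D\nabla\Phi_i(x)$, where $\Phi=\sum_{i=1}^M\Phi_i$ and $D$ is diagonal and nonnegative.

**Corollary 5.** *For $N\ge N_0$, the conclusion of Theorem 4 also holds for the following deterministic methods.*

*(a) Methods taking $N$ steps $x\mapsto x-D\nabla\Phi_i(x)$ with nonnegative diagonal $D$, in any order of the subsets, when $n\ge n(N)$.*

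*(b) Methods (1) in which $D_t$ has a nonnegative diagonal and off-diagonal entries supported on a prescribed graph of maximum degree $b$, when $n\ge(b+1)n(N)$.*

*Proof.* For (a), take $\Phi_i=\Phi/M$. For (b), the graph has an independent set of size $n(N)$. If $\Phi$ depends only on these coordinates, the method acts on them as a diagonal method. ∎

Thus, for fixed $M$, no rule in (a) guarantees error $O(LR^2K^{-2}\ln^aK)$ after $K$ passes uniformly in the dimension, for any $a$. Part (b) covers positive semidefinite preconditioners with a fixed bandwidth, block structure or stencil of bounded size.

### B. Dense Preconditioners

Some restriction on the matrices is necessary. The next result is a simple variant of Nesterov's argument. The fact that the extrapolated point need only satisfy an inequality is also used in [18].

**Proposition 6.** *If arbitrary positive semidefinite matrices are allowed in (1), then $2k$ evaluations suffice for error at most $2LR^2/k^2$.*

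*Proof.* Put $w_0=z_0=x_1$ and $C_0=0$. At stage $k$, let $a>0$ solve $La^2=C_k+a$. Set $C_{k+1}=C_k+a$ and $v=a(z_k-w_k)/C_{k+1}$.

If $\langle\nabla\Phi(w_k),v\rangle<0$, the matrix $vv^\top/|\langle\nabla\Phi(w_k),v\rangle|$ moves $w_k$ to $y=w_k+v$. Otherwise use the zero matrix and put $y=w_k$. In both cases $g=\nabla\Phi(y)$ satisfies $\langle g,y-w_k-v\rangle\le0$.

Now move to $w_{k+1}=y-g/L$ and store $z_{k+1}=z_k-ag$. For a minimizer $\bar x$, convexity and the descent inequality give
$$
\begin{aligned}
C_{k+1}\Phi(w_{k+1})-C_k\Phi(w_k)-a\Phi(\bar x)&\le a\langle g,z_k-\bar x\rangle-\tfrac12a^2\|g\|^2\\
&=\tfrac12\|z_k-\bar x\|^2-\tfrac12\|z_{k+1}-\bar x\|^2 .
\end{aligned}
$$
Summing and using $C_k\ge k^2/(4L)$ proves the claim. ∎

## V. Conclusion

Deterministic nonnegative diagonal preconditioning cannot match the dimension-free worst-case rate of momentum on smooth convex functions, however the preconditioner is adapted.

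The constant $c_0$ is tiny, and the construction uses a dimension exponential in $N$. The hard functions need not be twice differentiable or strictly convex. The theorem therefore does not conflict with the practical speedups in [3]. It remains open whether the loss is a power of $N$, and whether randomization or negative entries can avoid it.

## Appendix A

*Proof of Lemma 1.* (a) The point $p[x_S]$ lies in $\{F\le\lambda\}$ and is no farther from $x$ than $p$ is. Hence it equals $p$.

(b) For small $\xi>0$, put $\theta_j=\xi/(\kappa(v_j(x)-\lambda))$. Let $p'=p+\theta_j(x-p)$ on each $S_j$, and $p'=p$ elsewhere. A piece $\pi$ involving $S_j$ involves no other $S_i$, so
$$
\pi(p')\le(1-\theta_j)\lambda+\theta_j\max\{\lambda,H_j(x)\}\le\lambda+\xi .
$$
Thus $F(p')\le\lambda+\xi$. Optimality of $p$ in (2) yields
$$
\rho\xi\ge\sum_j\theta_j\|(x-p)_{S_j}\|^2-O(\xi^2).
$$
Since $v_j(p)\le\lambda$, we have $\|(x-p)_{S_j}\|\ge(v_j(x)-\lambda)/\sigma$. Divide by $\xi$ and let $\xi\to0$. ∎

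*Proof of Lemma 2.* Untouched cells do not move, by Lemma 1(a). If a query touches $i\ge1$ new cells, then Lemma 1(b) with $\kappa=1$ gives $(E/m)\,i(i-1)/2\le\rho\sigma^2$. The assumption $\rho\sigma^2\ge4E$ implies $m\ge2\sqrt s$. Hence
$$
i\le1+m\sqrt{2/s}\le2m/\sqrt s .
$$
As $\lceil\sqrt s/4\rceil<\sqrt s/2$, some cell is still untouched after that many queries. All their levels are therefore at least $b$. ∎

## Appendix B

This appendix proves Proposition 3 by induction on $k$.

For $k=0$, add the pieces $h+u_j-(j-1)E/m$. They are admissible by (S3), and Lemma 2 applies.

Let $k\ge1$. Dividing $F$ by $E$ and multiplying $\rho$ by $E$, we may assume $E=1$. Put
$$
\varepsilon=\rho\sigma^2,\qquad \mu=\lceil\delta m\rceil,\qquad c=Q^{-1},\qquad d=Q^{-3},\qquad T=\lceil\gamma_k\sqrt s\,\rceil .
$$
Then $\mu/\varepsilon\ge\delta s$ and $T\le Q^{1/4}\sqrt s$. Both $\varepsilon$ and $m$ tend to infinity with $\rho$. All estimates below are for $Q$ sufficiently large and then $\rho$ sufficiently large. The stocks passed to recursive calls obey the boundedness hypothesis with a new $B$ depending only on $B$ and $Q$.

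Number the queries of this call $1,2,\dots$. Records and pieces that precede the call are *old*. Suppose that, under the strategy below, the first level below $h-1$ occurs at a query $t_*\le T$. We derive a contradiction.

For $t\le t_*$, let $V_t$ be the minimum of $h$ and the levels at queries $1,\dots,t-1$. Thus $V_t\in[h-1,h]$. By (S2) and Lemma 1(a), a cell for which no piece has yet been added stays fixed, and its $u_j$ vanishes at all records of the call. At each query the adversary performs Steps 3, 4 and 5, in this order, and then answers.

### Step 1: Pairing the cells

Since $F$ dominates the initial function, the coordinates of an old $p_r$ are $O_B(1+\lambda_r)$. By (S2) with $p=x^*$, the initial coordinates of the stock are $O_B(1)$. Hence the numbers
$$
\frac{u_j(p_r)}{d/4+2^{-k-1}(\lambda_r-h)_+/10}
$$
are bounded in terms of $B$ and $N$. Classify the cells by the integer parts of these numbers. There are at most $N+1$ old records, so the number of classes is bounded independently of $\rho$.

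We can therefore choose $\mu$ disjoint pairs $(j,j')$, each within one class. For every old record,
$$
10\big(u_{j'}(p_r)-u_j(p_r)\big)\le 10d/4+2^{-k-1}(\lambda_r-h)_+ . \tag{4}
$$
Call $j$ a *probe* and $j'$ its *partner*. Reserve $\mu$ further cells as *helpers*. For each probe, add the piece $\ell_j=h+u_j$, which is admissible by (S3).

### Step 2: Motion of the probes

The *lead* of a probe at query $t$ is $\Lambda_j=V_t-\ell_j(x_t)$. A probe is *live* until it is retired in Step 3. We maintain three properties of live probes.

- **(P1)** Each coordinate has moved only in the direction of the corresponding entry of $-a_j$. Thus $\ell_j(x_t)$ is nonincreasing and $A_j(x_t)=h-5+(h-\ell_j(x_t))$.
- **(P2)** Each new piece involving the probe depends on it through a positive multiple of $\ell_j$, and involves no other cell except possibly a helper.
- **(P3)** The function $H_j=\max\{A_j,\ \ell_j+2c(\ell_j-Z_j)_+\}$ is a cap, for a number $Z_j$ with $\ell_j(x_t)\le Z_j+4d$. Initially $Z_j=+\infty$.

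Only Step 4 adds further pieces to live probes, and (P2) and (P3) are checked there.

Probes with lead above 1 are retired before the answer. The remaining ones satisfy $\ell_j(x)\ge h-2$ and $A_j(x)\le h-3$. Since $8cd\le d/4$, they also satisfy
$$
H_j(x)\le\ell_j(x)+d/4 . \tag{5}
$$

Consider a query before $t_*$, with point $p$ and level $\lambda$. Let $\beta=\min\{\ell_j(x),\lambda-d/4\}$. Let $z=x_{S_j}-\alpha a_j$, with $\alpha\ge0$, be the projection of $x_{S_j}$ onto the half-space $\{\ell_j\le\max(\ell_j(p),\beta)\}$. We claim that $F(p[z])\le\lambda$.

We have $\ell_j(z)\ge\beta\ge h-2$, so $A_j(z)\le h-3$. The old pieces are therefore at most $\lambda$ at $p[z]$. If $\ell_j(z)\le\ell_j(p)$, so are the new pieces, by (P2). Otherwise $\ell_j(z)\le\beta$, and (P3) gives $H_j(z)\le\lambda$. This proves the claim.

The half-space contains $p_{S_j}$, so $p[z]$ is no farther from $x$ than $p$ is. Hence $p_{S_j}=z$. The gradient on the probe is thus a nonnegative multiple of $a_j$, and (1) preserves (P1). Moreover, $\ell_j(p)\ge\beta$, and $\alpha>0$ only if $\ell_j(x)>\lambda-d/4$.

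Consequently, a live probe that moves between queries $t-1$ and $t$ satisfies
$$
\ell_j(x_{t-1})>\lambda_{t-1}-d/4,\qquad \ell_j(p_r)\ge V_t-d/4\quad(1\le r<t). \tag{6}
$$

### Step 3: Long moves

A *jumper* at query $t$ is a live probe that has just moved and has lead at least $d$. Define the *weight* of the query by
$$
W=\sum_{\text{jumpers}}\min\{\Lambda_j,1\},\qquad w=W/\mu\le1 .
$$
Write $V=V_t$. Join a jumper and its partner into one cell, and consider
$$
v_j=V+11u_{j'}+10\,(V-d/4-\ell_j).
$$
Its slope has norm at most $15\sigma$, and $v_j(x_t)\ge V+7\Lambda_j$. Every record satisfies
$$
v_j(p_r)\le V+\omega_{k-1}(\lambda_r-V)\le\lambda_r . \tag{7}
$$
For records of the call, (6) gives $v_j(p_r)\le V\le\lambda_r$, which implies (7). For old records, write
$$
v_j=V+u_{j'}+10(u_{j'}-u_j)-10(h-V+d/4).
$$
Then (S3) and (4) give $v_j(p_r)\le V+\omega_{k-1}(\lambda_r-h)$, and $h\ge V$.

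By (P1), (P3) and (S2), the caps of the jumper and its partner are at most $V+\Lambda_j$ at $x_t$. In each coordinate they vary at a rate of at most $|\partial_iv_j|$. So the joined cell has the cap
$$
V+\Lambda_j+\sum_i|\partial_iv_j|\,|z_i-x_{t,i}| . \tag{8}
$$
By (S1) and (P2), no piece involves two joined cells. We use these cells in two constructions, called *lifts*.

**Chain lift.** Take $m'$ jumpers with leads $\Lambda_1\ge\dots\ge\Lambda_{m'}\ge\Delta\ge d$. Lower each $v_i$ by a constant so that its value at $x_t$ is $V+6\Lambda_i+\Delta(m'-i)/m'$, and add these pieces. By (7) and (8), they are admissible and form a chain of size $m'\Delta/(225\varepsilon)$.

**Recursive lift.** Take $m'$ jumpers with leads in $[\Delta,2\Delta)$, where $d\le\Delta\le Q$. The functions $v_j-v_j(x_t)$ form a stock of rank $k-1$, height $V+7\Delta$, range $\Delta$ and size $m'\Delta/(225\varepsilon)$. Here (S2) follows from (8). Property (S3) follows from (7), because $\omega_{k-1}$ is 1-Lipschitz. Apply the induction hypothesis.

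A lift *runs* for the number of queries guaranteed by Lemma 2 or by induction. During that time the level is at least $V+6d$.

The adversary uses the first applicable case below.

1. If $W\le\varepsilon Q^4$, it starts no lift.
2. If $w\le Q^{-4}$, it starts a chain lift with $m'=\lceil W\rceil$ and $\Delta=d$.
3. If at least $W/2$ jumpers have lead at least $Q$, it starts a chain lift with $m'=\lceil W/2\rceil$ and $\Delta=Q$.
4. Otherwise it starts a recursive lift, as specified below.

In cases 2 and 3 the size is at least 16, and substitution shows that the duration is at least
$$
w\sqrt{Q\delta s}/90 . \tag{9}
$$

In case 4, jumpers with leads in $[w/4,Q)$ contribute more than $W/4$ to the weight. Divide them into classes $[\Delta,2\Delta)$ with $\Delta=2^id\in(w/8,Q)$ and $i\ge0$. Some class has at least $w^2\mu/(50\Delta)$ members. Otherwise their contribution would be at most
$$
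\frac{w^2\mu}{50}\sum_\Delta\min\{2,1/\Delta\}\le\frac{w^2\mu}{50}\Big(10+2\log_2\frac1w\Big)\le\frac{12}{50}W .
$$
Use $m'=\lceil w^2\mu/(50\Delta)\rceil$ members of this class. The size lies between $w^2\delta s/11250\ge Q^{-9}s$ and $s$. Induction therefore applies, and the duration is at least
$$
\gamma_{k-1}\,w\sqrt{\delta s}/107 . \tag{10}
$$

In every case, retire the jumpers used and all probes with lead above 1. This retires at most $3W$ probes.

Lifts never overlap. Indeed, suppose that one was running at query $t-1$. Then $V_t$ has not changed since it began, and (6) shows that each jumper at $t$ had $\ell_j(x_{t-1})>V_t+5d$. If there is such a jumper, then $V_t<h$, so $V_t=\lambda_r$ for some query $r<t$ of the call. At that query all these probes had $\ell_j(x_r)>\lambda_r+5d$. By (5) and Lemma 1(b) with $\kappa=2$, there are at most $2\varepsilon/(5d)$ of them. Thus case 1 applies at $t$.

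Step 3 is performed up to and including the first query at which the accumulated weight reaches $\mu/20$. A lift already started continues to run.

### Step 4: Short moves

This step is performed while the accumulated weight, including that of the current query, is below $\mu/20$. More than $3\mu/4$ probes are then live.

Put $\tau=Q^{-1/3}s^{-1/2}<d$. We maintain a marker $Z$, initially $h$, and lower it in consecutive *rounds*. At the start of each round, $Z\le V_t$ and $Z\le Z_j$ for every live probe. A round starts whenever none is running and $Z\ge h-1/2$. Call $Z-\ell_j(x)$ the *depth* of a probe. At least one of the following cases holds, and the adversary chooses one that does.

**(R1) At least $\mu/4$ live probes have depth at least $d$.** Lower $Z$ by $d$. This round takes no queries, and the next may start at once.

**(R2) At least $\mu/4$ live probes have depth at most $\tau$.** The current level $\lambda$ is then at least $Z-2\tau$. Otherwise these probes would satisfy $\ell_j(x)-\lambda>\tau$ and $H_j(x)-\lambda\le2(\ell_j(x)-\lambda)$. Lemma 1(b) would give $\mu\tau/4\le2\varepsilon$, which is false. The round takes one query and lowers $Z$ by $2\tau$.

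**(R3) At least $\mu/4$ live probes have depth in $(\tau,d)$.** Cover this interval by $O(Q\ln^2Q)$ intervals $[e,(1+c/4)e)$ with $\tau\le e<d$. One of them contains the depths of at least $2\mu Q^{-5/4}$ probes. From these probes form
$$
m'=\lceil\mu eQ^{-1/4}\rceil\le2\mu eQ^{-1/4}
$$
blocks, each consisting of $Q^2$ probes and one unused helper $y$. For each block add the pieces
$$
\chi=Z-2e+u_y,\qquad \psi_j=(1-c)\ell_j+cZ+2c\,u_y-o_j ,
$$
where $j$ runs over its probes. Choose $o_j$ so that, in block $i$,
$$
\psi_j(x)=h_i:=Z-e+\frac{ce}{2}\cdot\frac{m'-i}{m'} .
$$
We have $o_j\ge0$, because $(1-c)(1+c/4)\le1-c/2$.

These pieces are admissible. At records of the call, $u_y=0$, $\ell_j\le\lambda_r$ and $Z\le\lambda_r$. At old records, (S3) gives $\chi(p_r)\le\lambda_r$ and
$$
\psi_j(p_r)\le h+(1+c)\,\omega_k(\lambda_r-h)\le\lambda_r .
$$

Block $i$ has a cap whose value at $x$ is at most $h_i$, and no piece involves two blocks. The average of the $\psi_j$ in a block is at most $F$, and its slope has squared norm at most $5\sigma^2/Q^2$. The blocks thus form a chain of size
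$$
\frac{m'Qe}{10\varepsilon}\ge\frac{\delta se^2Q^{3/4}}{10}\ge16 .
$$
Untouched blocks contain no later jumpers, so they receive no new pieces during the round. By Lemma 2, the level stays at least $Z-e$ for at least $2eQ^{1/3}\sqrt s$ queries. The round lasts for the duration given by that lemma. It lowers the marker to $Z'=Z-4e$ and immediately sets $Z_j=Z'$ for the probes used.

Property (P2) is clear, as is $\ell_j(x)\le Z'+4d$. To check the cap in (P3), put $G=\max\{F(p),H_j(z)\}$, using the new $Z_j$. The piece $\chi$ gives $u_y(p)\le G-Z+2e$. Since $c\le1/4$,
$$
\psi_j(p[z])\le(1-2c)\ell_j(z)+c\big(\ell_j(z)-Z'\big)+2cG\le G .
$$
Earlier pieces remain covered, because lowering $Z_j$ increases $H_j$. Finally, the values of $e$ over all rounds sum to at most 1, so the $\mu$ helpers suffice.

Rounds (R2) and (R3) both take at least $\tfrac12Q^{1/3}\sqrt s$ queries per unit decrease of $Z$.

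### Step 5: The remaining cells

From the other $m-3\mu$ cells, form $K=Q^5$ disjoint groups of at least $(1-4\delta)m/K$ cells each. Apply the induction hypothesis to these groups consecutively. Group $i$ has rank $k-1$, height $h-(i-1)/K$ and range $1/K$. When a recursive lift starts, abandon the current group, and begin the next one after the lift ends. Chain lifts and rounds do not interrupt the groups.

Each group is a stock when it begins. Its cells have not moved, so (S1) and (S2) are inherited. All earlier levels of the call are at least its height, because earlier groups guaranteed this and lifts do not lower $V_t$. Together with the original (S3), this gives (S3) for the group.

The size of a group lies between $(1-4\delta)s/K^2\ge Q^{-11}s$ and $s$. A group that is not abandoned therefore lasts at least
$$
\gamma_{k-1}(1-4\delta)\sqrt s/K \tag{11}
$$
queries.

### Step 6: Counting the queries

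We first show that the accumulated weight reaches $\mu/20$ by query $t_*$. Suppose it does not. No round can be running at $t_*$, since it would keep the level above $h-1$. Thus $Z<h-1/2$. Rounds (R2) and (R3) lowered $Z$ by at most $2T/(Q^{1/3}\sqrt s)\le1/4$. So rounds (R1) lowered it by at least $1/4$.

Consider a probe counted in a round (R1), and let $t'$ be the query following its last move before that round. It was a jumper at $t'$, and
$$
[Z-d,Z]\subset[\ell_j(x_{t'}),V_{t'}].
$$
Since the probe stayed live, the length of the interval on the right is its contribution to the weight at $t'$. The intervals on the left have disjoint interiors for different rounds. The accumulated weight is therefore at least $(\mu/4)(1/4)>\mu/20$, a contradiction.

Hence the values of $w$ in Step 3 sum to at least $1/20$. Case 1 contributes at most $T\varepsilon Q^4/\mu\le1/100$. Lifts are disjoint and end before $t_*$, so by (9) cases 2 and 3 contribute at most $90T/\sqrt{Q\delta s}\le1/100$. Case 4 thus contributes at least $3/100$. By (10), recursive lifts occupy at least
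$$
\gamma_{k-1}\sqrt{\delta s}/4000=10\,\delta\,\gamma_{k-1}\sqrt s
$$
queries.

Each recursive lift has $w>Q^{-4}$, so there are at most $Q^4$ of them. At $t_*$ neither a group nor a lift is running. All $K$ groups have therefore been used, and at most $Q^4$ were abandoned. Groups and recursive lifts occupy different queries, so (11) gives
$$
t_*-1\ \ge\ \gamma_{k-1}\sqrt s\,\big[(1-Q^{-1})(1-4\delta)+10\delta\big]\ \ge\ \gamma_k\sqrt s .
$$
Since $t_*-1$ is an integer, this contradicts $t_*\le T$. ∎
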